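\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}_\Lambda}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Price of Prescribing Eigenvalues through a Main-Diagonal Submatrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ be a real or complex matrix with $n$ square blocks of arbitrary orders on its main diagonal. We wish to prescribe $k$ eigenvalues by perturbing only the main-diagonal submatrix formed by $q<n$ block rows and columns, which may be chosen once $K$ and the eigenvalues are known. We show that the worst-case ratio of this cost to the cost of an unrestricted perturbation is finite exactly when $q\ge2k$. In the Frobenius norm and for even $q\ge 2k$, the ratio lies between $\frac{2n-2k+2-q}{q-2k+2}$ and $\frac{2n-2k+2}{q-2k+2}$. In the spectral norm it is asymptotic to $2n/q$ when $k\ll q\ll n$. If at least $k$ block rows and at least $k$ block columns are chosen independently, the Frobenius ratio is found exactly. For Hermitian matrices, real eigenvalues and Hermitian perturbations, the threshold is again $2k$, and above it the ratio has order $n/q$ for fixed $k$.
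\end{abstract}

\section{Introduction}

Consider the problem of moving some eigenvalues of a square matrix to given positions by a perturbation of least norm. It grew out of Wilkinson's question on the distance to a multiple eigenvalue. Malyshev \cite{mal} solved it for a prescribed double eigenvalue, and Gracia \cite{gracia} and Lippert \cite{lip2} treated two eigenvalues. Singular value characterizations for $k$ eigenvalues, valid under nondegeneracy assumptions, appear in \cite{lipk,kmnt,klk}.

Gracia and Velasco \cite{gv} allowed only the southeast submatrix to change. Eslahchi and Kokabifar \cite{ek} carried this approach over to $k$ eigenvalues and an arbitrary preassigned main-diagonal block. Other preassigned structures are studied in \cite{kp,lss}. In all these works the admissible entries are fixed in advance, and the cost can then exceed the unrestricted cost by any factor. Work on low-rank perturbations \cite{mmnp} and on input--output selection \cite{mcb} allows a choice, but concerns feasibility and not the norm. Suppose that we may choose the main-diagonal submatrix. How large must it be for its cost to be comparable with the unrestricted cost, and how much is lost? We have not found this question in the literature.

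Let $\F=\mathbb R$ or $\mathbb C$, and let $K\in\F^{d\times d}$ have main-diagonal blocks $A_{11},\dots,A_{nn}$ of arbitrary positive orders. For $J\subseteq[n]=\{1,\dots,n\}$, let $E_J$ be the orthogonal projector onto the coordinates of the blocks in $J$. Let $\Lambda=(\lambda_1,\dots,\lambda_k)$, $k\le d$, be a list of complex numbers, closed under conjugation if $\F=\mathbb R$. Repetitions are allowed. Denote by $\M$ the set of matrices in $\F^{d\times d}$ whose characteristic polynomial is divisible by $\prod_i(z-\lambda_i)$, and put
\[
\rho_{T,S}=\inf\{\|\Delta\|:\ \Delta=E_T\Delta E_S,\ K+\Delta\in\M\},\qquad
\rho_J=\rho_{J,J},\qquad \rho=\rho_{[n]} .
\]
The \emph{price} $\pi(n,q,k)\le\infty$ is the least constant such that
\[
\min_{|J|=q}\rho_J\le\pi(n,q,k)\,\rho
\]
for all such $K$ and $\Lambda$. Subscripts $2$ and $F$ indicate the spectral and the Frobenius norm. A statement with no subscript holds in both.

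We prove that for $1\le q<n$ the price is finite if and only if $q\ge2k$, and that for even $q\ge2k$
\begin{equation}\label{main}
\frac{2n-2k+2-q}{q-2k+2}\le\pi_F(n,q,k)\le\frac{2n-2k+2}{q-2k+2}.
\end{equation}
In the spectral norm, $\pi_2(n,q,k)\sim2n/q$ as $k/q\to0$ and $q/n\to0$. These bounds do not depend on the orders of the blocks, on spectral gaps, or on the conditioning of eigenvectors, and the perturbations need not be small. For instance, whatever $k$ eigenvalues a perturbation of a $d\times d$ matrix produces, the same ones are produced by a change in some $k\times k$ submatrix that is at most $d-k+1$ times larger in Frobenius norm. This factor is best possible.

Section~\ref{one} treats a single eigenvalue, where the price can be computed exactly. Section~\ref{many} treats $k$ eigenvalues. Its construction applies known subset selection methods twice, first to a right invariant subspace and then to a left invariant subspace of the matrix so obtained. This destroys symmetry, and Section~\ref{herm} uses a different construction to show that the threshold $2k$ persists for Hermitian perturbations of Hermitian matrices. Section~\ref{appl} contains applications and an example.

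\section{The best submatrix for one prescribed eigenvalue}\label{one}

Let $\Lambda=(\lambda)$. We may assume that $\lambda$ is not an eigenvalue of $K$, and we write $R=(K-\lambda I)^{-1}$.

\subsection{A lower bound for the price}

The following formula is standard in the theory of stability radii \cite{hp}. We use the convention $1/0=\infty$.

\begin{lemma}\label{radius}
For $k=1$ we have $\rho_{T,S}=1/\|E_SRE_T\|_2$.
\end{lemma}

\begin{proof}
If $\Delta=E_T\Delta E_S$ and $(K-\lambda I+\Delta)v=0$ with $v\ne0$, then $v=-RE_T\Delta E_Sv$. Hence $E_Sv\neq0$ and $\|E_SRE_T\|_2\|\Delta\|_2\ge1$. Conversely, let $\sigma=\|E_SRE_T\|_2>0$, and take unit vectors $u=E_Tu$ and $v=E_Sv$ with $v^*Ru=\sigma$. Then $\Delta=-uv^*/\sigma$ satisfies $(K-\lambda I+\Delta)Ru=0$.
\end{proof}

For $2\le M<N$ consider the invertible symmetric matrix
\begin{equation}\label{RNM}
R_{N,M}=\one\one^\top-\tfrac M2I_N ,
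\end{equation}
where $\one$ is the vector of ones. Its spectral norm is $N-M/2$, while each of its principal submatrices of order $M$ has spectral norm $M/2$. Taking $R=R_{n,q}$ and blocks of order one gives $\pi(n,q,1)\ge2n/q-1$.

\subsection{Choice of the submatrix}

The matching upper bound is a comparison between the norm of $R$ and the norms of its principal submatrices. For comparisons of this kind with submatrices of order $n-1$, see \cite{blr}.

\begin{theorem}\label{kone}
If $2\le q<n$, then $\pi(n,q,1)=2n/q-1$.
\end{theorem}

\begin{proof}
Put $R_J=E_JRE_J$, $\beta=\max_{|J|=q}\|R_J\|_2$ and $\theta=(q-1)/(n-1)$. Let $|J|=q$, and let $\Omega$ be a diagonal unitary matrix that multiplies the blocks in $J$ by the $q$ distinct $q$th roots of unity. The block diagonal part of $R_J$ is $\mathcal D_J=\frac1q\sum_{a=0}^{q-1}\Omega^aR_J\Omega^{-a}$. Separating the term $a=0$, we see that $X_J=R_J-(1-\theta)\mathcal D_J$ satisfies
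\[
\|X_J\|_2\le c\beta,\qquad c=1+(1-\theta)(q-2)/q .
\]
If $J$ is uniformly random, a blockwise comparison shows that $\mathbb E X_J=(q/n)\theta R$. Thus, for unit vectors $u$ and $v$,
\[
\frac qn\,\theta\,|v^*Ru|\le c\beta\,\mathbb E\big(\|E_Jv\|\,\|E_Ju\|\big)\le c\beta\,\frac qn .
\]
Hence $\|R\|_2\le(c/\theta)\beta=(2n/q-1)\beta$, and Lemma~\ref{radius} completes the proof.
\end{proof}

\section{$k$ prescribed eigenvalues}\label{many}

For $k\le s\le n$ we write
\[
t_s=\frac{n-k+1}{s-k+1},\qquad \tau_s=\frac{n-k+1}{(\sqrt{s+1}-\sqrt k\,)^2}.
\]

\subsection{Lower bounds for the price}

We place $k$ problems of the type of Section~\ref{one} far apart. Let $B_1,\dots,B_k$ be invertible real symmetric matrices, let $B_0$ be a zero matrix (possibly absent), and set
\[
K_\omega=\bigoplus_{i=0}^k(i\omega I+B_i),\qquad \Lambda_\omega=(\omega,2\omega,\dots,k\omega).
\]
Distribute the coordinates among $n$ blocks in any fixed way. A permutation similarity makes the blocks consecutive. Let $B_i^{-1}[S,T]$ be the submatrix of $B_i^{-1}$ whose rows lie in the blocks of $S$ and whose columns lie in the blocks of $T$. An empty submatrix has norm zero.

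\begin{lemma}\label{decouple}
For $K_\omega$ and $\Lambda_\omega$ we have
\[
\rho\le\Big(\sum_{i=1}^k\|B_i^{-1}\|_2^{-2}\Big)^{1/2},\qquad
\liminf_{\omega\to\infty}\rho_{T,S}\ge\max_{1\le i\le k}\frac1{\|B_i^{-1}[S,T]\|_2}.
\]
The first bound is achieved by a real symmetric perturbation.
\end{lemma}

\begin{proof}
For the first bound, replace an eigenvalue of least modulus of each $B_i$ by zero and keep the eigenvectors.

For the second, suppose that the lower limit is finite. Along a sequence $\omega\to\infty$, admissible perturbations $\Delta_\omega$ converge to a matrix $\Delta=E_T\Delta E_S$ whose norm is this lower limit. Fix $i\ge1$ and take unit null vectors $v_\omega$ of $K_\omega-i\omega I+\Delta_\omega$. For $j\ne i$, the component of $v_\omega$ in the $j$th summand has norm at most $(\|B_j\|_2+\|\Delta_\omega\|_2)/\omega$. A limit point of $v_\omega$ is therefore a unit null vector of $B_i+\Delta^{(i)}$, where $\Delta^{(i)}$ is the compression of $\Delta$ to the $i$th summand. Now apply Lemma~\ref{radius} to $B_i$.
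\end{proof}

\begin{corollary}\label{lower}
\textnormal{(a)} If $q<\min\{n,2k\}$, then $\pi(n,q,k)=\infty$.

\textnormal{(b)} If $2k\le q<n$, then $\pi(n,q,k)\ge\dfrac{2n-2k+2-q}{q-2k+2}$.

\textnormal{(c)} If $k\le r,s\le n$ and $\min_{|T|=r,|S|=s}\rho_{T,S}\le C\rho$ for all $K$ and $\Lambda$, then $C\ge\sqrt{t_rt_s}$.
\end{corollary}

\begin{proof}
Let $\Sigma=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]=\Sigma^{-1}$.

(a) Take $B_1=\dots=B_k=\Sigma$. If $n\le2k$, distribute their $2k$ coordinates among $n$ nonempty blocks. If $n>2k$, add $B_0$ of order $n-2k$ and use blocks of order one. Every $J$ with $|J|=q$ misses one of the $2k$ coordinates, so $B_i^{-1}[J,J]$ has norm zero for some $i$. Thus $\rho_J\to\infty$, while $\rho\le\sqrt k$.

(b) Use blocks of order one. Take $B_i=\varepsilon\Sigma$ for $1\le i<k$, and $B_k^{-1}=R_{N,M}$ from (\ref{RNM}) with $N=n-2k+2$ and $M=q-2k+2$. If $J$ misses one of the first $2k-2$ coordinates, then $\rho_J\to\infty$. Otherwise $J$ contains exactly $M$ of the other coordinates, and $\liminf\rho_J\ge2/M$. Since $\rho^2\le(k-1)\varepsilon^2+(N-M/2)^{-2}$, letting $\varepsilon\to0$ gives $\pi\ge(2N-M)/M$.

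(c) Use blocks of order one. Take $B_i=[\varepsilon]$ for $1\le i<k$, and $B_k^{-1}=\one\one^\top+\varepsilon I$ of order $n-k+1$. Unless both $S$ and $T$ contain the first $k-1$ coordinates, $\rho_{T,S}\to\infty$. If they do, then
\[
\|B_k^{-1}[S,T]\|_2\le\sqrt{(r-k+1)(s-k+1)}+\varepsilon .
\]
Since $\|B_k^{-1}\|_2\ge n-k+1$, the claim follows as $\varepsilon\to0$.
\end{proof}

These examples are not isolated. The function $\rho$ is continuous in $K$ and each $\rho_J$ is lower semicontinuous, so a large ratio persists on an open set of matrices.

\subsection{Construction of the perturbation}

For $V\in\F^{d\times k}$ with orthonormal columns, put $Q_S=V^*E_SV$ and $Q_j=Q_{\{j\}}$, so that $\sum_jQ_j=I_k$. The next lemma adapts known results to blocks of arbitrary order. Part (a) is the greedy removal of de Hoog and Mattheij \cite{dhm} and Avron and Boutsidis \cite{ab}. Part (b) uses the barrier method of Batson, Spielman and Srivastava \cite{bss}. For blocks of order one, essentially the same bound is in \cite{xx,ko}.

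\begin{lemma}\label{select}
Let $k\le s\le n$.

\textnormal{(a)} For every $k\times k$ matrix $W\succeq0$ there is a set $S$ with $|S|=s$, $Q_S\succ0$ and $\tr(WQ_S^{-1})\le t_s\tr W$.

\textnormal{(b)} There is a set $S$ with $|S|=s$, $Q_S\succ0$ and $\|Q_S^{-1}\|_2\le\tau_s$.
\end{lemma}

\begin{proof}
If $Z\succeq0$ and $\tr Z<1$, then $(I-Z)^{-1}\preceq I+Z/(1-\tr Z)$. Consequently, if $Y\succ0$ and $b_j=1-\tr(Y^{-1}Q_j)>0$, then $Y-Q_j\succ0$ and
\begin{equation}\label{remove}
(Y-Q_j)^{-1}\preceq Y^{-1}+b_j^{-1}Y^{-1}Q_jY^{-1}.
\end{equation}
Also, if $a_j\ge0$ and $\sum b_j>0$, then some $j$ has $b_j>0$ and $a_j/b_j\le\sum a_j/\sum b_j$. In both parts we start from $S=[n]$ and remove such an index $j\in S$ as long as $i=|S|>s$.

(a) Take $Y=Q_S$ and $a_j=\tr(WY^{-1}Q_jY^{-1})$. Then $\sum_{j\in S}a_j=\tr(WQ_S^{-1})$ and $\sum_{j\in S}b_j=i-k$. By (\ref{remove}), the removal multiplies $\tr(WQ_S^{-1})$ by at most $(i-k+1)/(i-k)$. The product of these factors is $t_s$.

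(b) Put $y=\sqrt{k(s+1)}$, so that $k<y<s+1$, and define
\[
l_i=\frac{y-k}{y}\cdot\frac{i+1-y}{n+1-y}\qquad(s\le i\le n).
\]
We maintain the conditions $Q_S\succ l_iI$ and $l_i\tr(Q_S-l_iI)^{-1}\le y-k$, which hold for $i=n$. Write $l=l_i$ and $l'=l_{i-1}$, and note that $l-l'=l'/(i-y)$. Take $Y=Q_S-l'I$ and $a_j=l'\tr(Y^{-2}Q_j)$. With $\alpha$ running over the eigenvalues of $Q_S$,
\[
\sum_{j\in S}a_j=\sum_\alpha\frac{l'\alpha}{(\alpha-l')^2},\qquad
\sum_{j\in S}b_j=i-k-l'\tr Y^{-1}\ge i-y>0 .
\]
For the index $j$ that is removed, (\ref{remove}) gives $Y-Q_j\succ0$ and
\[
l'\tr(Y-Q_j)^{-1}\le\sum_\alpha\Big(\frac{l'}{\alpha-l'}+\frac{(l-l')\alpha}{(\alpha-l')^2}\Big)\le\sum_\alpha\frac l{\alpha-l}\le y-k .
\]
So the conditions are preserved. Finally, $l_s=(\sqrt{s+1}-\sqrt k)^2/(n+1-y)\ge1/\tau_s$.
\end{proof}

\begin{theorem}\label{rect}
Let $k\le r,s\le n$ and $K+\Delta\in\M$. There are sets $T,S$ with $|T|=r$, $|S|=s$ and a matrix $\Delta_*=E_T\Delta_*E_S$ such that $K+\Delta_*\in\M$ and
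\[
\|\Delta_*\|_F\le\sqrt{t_rt_s}\;\min\{\|\Delta\|_F,\sqrt k\,\|\Delta\|_2\}.
\]
The factor $\sqrt{t_rt_s}$ in front of $\|\Delta\|_F$ is best possible for all $n,k,r,s$. A possibly different choice of $T$, $S$ and $\Delta_*$ gives $\|\Delta_*\|_2\le\sqrt{\tau_r\tau_s}\,\|\Delta\|_2$.
\end{theorem}

\begin{proof}
An ordered Schur form (real if $\F=\mathbb R$) provides $V\in\F^{d\times k}$ with orthonormal columns such that $(K+\Delta)V=V\Gamma$, where $\Gamma$ has the eigenvalues $\Lambda$. For a set $S$ with $Q_S\succ0$, define
\begin{equation}\label{step}
\Delta_1=\Delta\,VQ_S^{-1}V^*E_S .
\end{equation}
Then $\Delta_1=\Delta_1E_S$ and $\Delta_1V=\Delta V$. Hence $(K+\Delta_1)V=V\Gamma$ and $K+\Delta_1\in\M$. Moreover,
\[
\Delta_1\Delta_1^*=(\Delta V)Q_S^{-1}(\Delta V)^* .
\]
Lemma~\ref{select}(a) with $W=(\Delta V)^*\Delta V$ gives $\|\Delta_1\|_F\le\sqrt{t_s}\,\|\Delta V\|_F$, and $\|\Delta V\|_F$ is at most the minimum in the statement. Lemma~\ref{select}(b) gives instead $\|\Delta_1\|_2\le\sqrt{\tau_s}\,\|\Delta\|_2$.

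Now $K^\top+\Delta_1^\top\in\M$. Apply the same step to $K^\top$ and $\Delta_1^\top$, with $r$ in place of $s$ and with an invariant subspace of this new matrix. After transposing back, we obtain $\Delta_*=E_TP\Delta_1$ for some matrix $P$, and $K+\Delta_*\in\M$. Multiplication on the left preserves zero columns, so $\Delta_*=E_T\Delta_*E_S$. The second step multiplies the norm by at most $\sqrt{t_r}$ or $\sqrt{\tau_r}$, respectively. Optimality is Corollary~\ref{lower}(c).
\end{proof}

The oblique projector in (\ref{step}) is the one used in skeleton approximation and empirical interpolation \cite{gtz,cs}. Working with both right and left eigenvectors is familiar from pole assignment by output feedback \cite{kim}. Choosing $r=s$ and $J\supseteq S\cup T$, and recalling Corollary~\ref{lower}, we arrive at the main result.

\begin{theorem}\label{price}
Let $1\le q<n$. Then $\pi(n,q,k)$ is finite if and only if $q\ge2k$. In that case, with $s=\lfloor q/2\rfloor$,
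\[
\frac{2n-2k+2-q}{q-2k+2}\le\pi_F\le t_s,\qquad
\frac{2n-2k+2-q}{q-2k+2}\le\pi_2\le\min\{\tau_s,\sqrt k\,t_s\}.
\]
\end{theorem}

For even $q$ the first pair of inequalities is (\ref{main}). The quotient of its two sides tends to $1$ as $q/n\to0$, uniformly in $k\le q/2$. If $q/n\to0$ and $k/q\to0$, then $\tau_s$ and the lower bound are both asymptotic to $2n/q$.

\begin{remark}
Theorem~\ref{kone} shows that the lower bound is exact for $k=1$. We do not know the exact price for $k\ge2$, and near $q=2k$ our spectral norm bounds leave an additional gap of $\sqrt k$. For real matrices with blocks of order one, the conjecture of \cite{gtz} states that $\|Q_S^{-1}\|_2\le n$ can be achieved with $|S|=k$. It is proved for $k=2$ in \cite{sp}. Whenever it holds, the proof of Theorem~\ref{rect} gives the spectral norm factor $n$ at $q=2k$ for such matrices.
\end{remark}

\section{Keeping the perturbation Hermitian}\label{herm}

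In this section $K\in\F^{d\times d}$ is Hermitian and $\Lambda$ is real. We first reduce the problem to finding orthonormal vectors whose residuals are small and vanish outside a few blocks. The formula for $\Delta$ below is the usual Hermitian backward perturbation, see \cite{sun}.

\begin{lemma}\label{complete}
Let $V\in\F^{d\times k}$ have orthonormal columns, and suppose that $U=KV-V\diag(\Lambda)$ satisfies $U=E_SU$. For $k\le s\le n$ there are a set $J$ with $|J|\le|S|+s$ and a Hermitian matrix $\Delta=E_J\Delta E_J$ such that $K+\Delta\in\M$ and $\|\Delta\|_F\le\sqrt{2t_s}\,\|U\|_F$.
\end{lemma}

\begin{proof}
Let $T$ be the set given by Lemma~\ref{select}(a) for $V$ and $W=U^*U$. Put $J=S\cup T$, $Y=E_JV$, $P=YY^\dagger$ and $Z=UY^\dagger$. Since $Y^*Y=Q_J\succeq Q_T\succ0$, we have $ZY=U$ and $\|Z\|_F^2=\tr(WQ_J^{-1})\le t_s\|U\|_F^2$.

The matrix $Y^*U=V^*U=V^*KV-\diag(\Lambda)$ is Hermitian, and hence so is $PZ=(Y^\dagger)^*(Y^*U)Y^\dagger$. Therefore
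\[
\Delta=-PZ-(I-P)Z-Z^*(I-P)
\]
is Hermitian. It satisfies $\Delta=E_J\Delta E_J$ and $\Delta V=\Delta Y=-U$, so $(K+\Delta)V=V\diag(\Lambda)$. As $Z=ZP$, the three terms are orthogonal in the trace inner product, and $\|\Delta\|_F^2\le2\|Z\|_F^2$.
\end{proof}

The difficulty is orthogonality. The columns of $V$ are obtained from those of $U$ through $k$ different resolvents, so the residuals must satisfy $k(k-1)/2$ sesquilinear equations. The next lemma solves these equations inside a space of dimension $k$, with a bound that does not depend on their coefficients.

\begin{lemma}\label{key}
Let $G_1,\dots,G_k\in\F^{k\times k}$ be Hermitian, and let $L\in\F^{k\times k}$ have rows $\ell_1,\dots,\ell_k$. There are unit vectors $z_1,\dots,z_k\in\F^k$ such that
\[
z_i^*(G_i-G_j)z_j=0\quad\text{for all }i,j,\qquad\prod_{i=1}^k|\ell_iz_i|\ge c_k|\det L|,
\]
where $c_k=(3k^3)^{-k(k-1)}$.
\end{lemma}

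\begin{proof}
We use induction on $k$, the case $k=1$ being trivial. The conclusion passes to limits, so we may assume that the $G_i$ are pairwise distinct.

\emph{Choice of a pivot vector.} Put $\kappa=9k^5$. We claim that some unit vector $f$ satisfies
\begin{equation}\label{pivot}
|f^*(G_i-G_j)f|\ge\|G_i-G_j\|_2/\kappa\qquad\text{for all }i,j .
\end{equation}
Let $\xi$ be a standard Gaussian vector in $\F^k$, regarded as a real space of dimension at most $2k$. For Hermitian $H\ne0$, diagonalization gives $\xi^*H\xi=\pm\|H\|_2(\gamma^2-c)$, where $\gamma$ is a real standard Gaussian variable and $c$ is independent of $\gamma$. The set $\{\gamma:|\gamma^2-c|<\varepsilon\}$ has length at most $2\sqrt{2\varepsilon}$, and hence probability at most $2\sqrt{\varepsilon/\pi}$. Take $\varepsilon=4/(9k^4)$. Over the fewer than $k^2/2$ differences $H=G_i-G_j$ with $i<j$, these probabilities sum to less than $1/2$. Also $\|\xi\|^2\le4k$ with probability at least $1/2$. So $f=\xi/\|\xi\|$ satisfies (\ref{pivot}) with positive probability.

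After a unitary change of basis over $\F$, we have $f=e_1$. Write
\[
G_i=\begin{bmatrix}g_i&a_i\\a_i^*&\widehat G_i\end{bmatrix},\qquad \ell_i=[\,b_i\ \ \widehat\ell_i\,].
\]
By (\ref{pivot}), the real numbers $g_i$ are distinct. For $i\ne p$ define the row vectors
\[
h_{ip}=\frac{a_i-a_p}{g_i-g_p},\qquad \ell_i^{(p)}=\widehat\ell_i-b_ih_{ip},
\]
and let $L^{(p)}$ be the matrix of order $k-1$ with rows $\ell_i^{(p)}$, $i\ne p$.

\emph{Choice of a pivot index.} We claim that
\begin{equation}\label{laplace}
\det L=\sum_{p=1}^k(-1)^{p+1}b_p\det L^{(p)} .
\end{equation}
Let $\chi(x)$ be the determinant of the matrix with rows $[\,b_i\ \ (g_i-x)\widehat\ell_i-b_ia_i\,]$. It is a polynomial of degree at most $k-1$, and its coefficient of $x^{k-1}$ is $(-1)^{k-1}\det L$. At $x=g_p$, add the first column times the row $a_p$ to the last $k-1$ columns. Row $p$ becomes $[\,b_p\ \ 0\,]$, and row $i\ne p$ becomes $[\,b_i\ \ (g_i-g_p)\ell_i^{(p)}\,]$. Hence
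\[
\chi(g_p)=(-1)^{p+1}b_p\det L^{(p)}\prod_{i\ne p}(g_i-g_p).
\]
By Lagrange interpolation, the coefficient of $x^{k-1}$ equals $\sum_p\chi(g_p)/\prod_{i\ne p}(g_p-g_i)$. This proves (\ref{laplace}). We may thus fix $p$ with $|b_p\det L^{(p)}|\ge|\det L|/k$.

\emph{Reduction.} Apply the induction hypothesis to $L^{(p)}$ and the Hermitian matrices
\[
G_i'=\widehat G_i-\widehat G_p-(g_i-g_p)h_{ip}^*h_{ip}\qquad(i\ne p).
\]
Let $w_i\in\F^{k-1}$ be the resulting unit vectors, and put
\[
\widetilde z_i=\begin{bmatrix}-h_{ip}w_i\\w_i\end{bmatrix},\qquad\text{so that}\qquad
(G_i-G_p)\widetilde z_i=\begin{bmatrix}0\\G_i'w_i\end{bmatrix}.
\]
Then $e_1^*(G_p-G_i)\widetilde z_i=0$, and $\widetilde z_i^*(G_i-G_j)\widetilde z_j=w_i^*(G_i'-G_j')w_j=0$ for $i,j\ne p$. So $z_p=e_1$ and $z_i=\widetilde z_i/\|\widetilde z_i\|$ satisfy all the equations. Furthermore $\ell_i\widetilde z_i=\ell_i^{(p)}w_i$, and by (\ref{pivot}),
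\[
\|\widetilde z_i\|^2\le1+\|h_{ip}\|^2=\frac{\|(G_i-G_p)e_1\|^2}{(g_i-g_p)^2}\le\kappa^2 .
\]
It follows that
\[
\prod_i|\ell_iz_i|\ge\frac{c_{k-1}|b_p\det L^{(p)}|}{\kappa^{k-1}}\ge\frac{c_{k-1}}{k\kappa^{k-1}}|\det L|\ge c_k|\det L|,
\]
because $k\kappa^{k-1}\le(3k^3)^{2(k-1)}$.
\end{proof}

\begin{theorem}\label{hermthm}
Let $K\in\F^{d\times d}$ be Hermitian, and let $\mu_1,\dots,\mu_k$ be $k$ of its eigenvalues, counted with multiplicity. Let $\Lambda$ be real, put $\delta=(\sum_i(\mu_i-\lambda_i)^2)^{1/2}$, and let $k\le r,s\le n$. Each of the following can be achieved by a Hermitian matrix $\Delta=E_J\Delta E_J$ with $K+\Delta\in\M$:

\textnormal{(a)} $|J|\le2s$ and $\|\Delta\|_F\le\sqrt{2k}\,c_k^{-1}t_s\,\delta$;

\textnormal{(b)} $|J|\le kr+s$ and $\|\Delta\|_F\le\sqrt{2t_rt_s}\,\delta$.
\end{theorem}

\begin{proof}
There are finitely many sets $J$, the bounds are continuous in $\Lambda$, and the condition $K+\Delta\in\M$ is closed in $(\Delta,\Lambda)$. So we may assume that the $\lambda_i$ are distinct and are not eigenvalues of $K$. Put $R_i=(K-\lambda_iI)^{-1}$, and let $X=[x_1,\dots,x_k]$ consist of orthonormal eigenvectors with $Kx_i=\mu_ix_i$.

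(a) Apply Lemma~\ref{select}(a) to $X$ with $W=I$, and set $U_0=E_SXQ_S^{-1}$. Then $X^*U_0=I$ and $\|U_0\|_2^2\le kt_s$. Apply Lemma~\ref{key} to $G_i=U_0^*R_iU_0$ and $L=I$. Each factor $|e_i^*z_i|$ is at most $1$, so each is at least $c_k$. Put $y_i=R_iU_0z_i$. The identity $R_i-R_j=(\lambda_i-\lambda_j)R_iR_j$ gives
\[
(\lambda_i-\lambda_j)\,y_i^*y_j=z_i^*(G_i-G_j)z_j=0,
\]
and
\[
\|y_i\|\ge|x_i^*y_i|=\frac{|e_i^*z_i|}{|\mu_i-\lambda_i|}\ge\frac{c_k}{|\mu_i-\lambda_i|}.
\]
Thus the vectors $v_i=y_i/\|y_i\|$ are orthonormal. Their residuals $(K-\lambda_iI)v_i=U_0z_i/\|y_i\|$ form a matrix $U=E_SU$ with $\|U\|_F\le\sqrt{kt_s}\,\delta/c_k$. Now apply Lemma~\ref{complete}.

(b) We replace the columns of $X$ one at a time. Suppose that the matrix $X_i=[v_1,\dots,v_{i-1},x_i,\dots,x_k]$ has orthonormal columns. Let the columns of $Y$ be an orthonormal basis of the range of $R_iX_i$, and put $g=(\mu_i-\lambda_i)x_i$. Apply Lemma~\ref{select}(a) to $Y$ with $W=Y^*gg^*Y$. It gives a set $S_i$ with $|S_i|=r$ such that
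\[
u=E_{S_i}Y(Y^*E_{S_i}Y)^{-1}Y^*g
\]
satisfies $Y^*u=Y^*g$ and $\|u\|^2\le t_r(\mu_i-\lambda_i)^2$. Hence $X_i^*R_iu=X_i^*R_ig=e_i$. So $R_iu$ has norm at least $1$ and is orthogonal to all columns of $X_i$ except the $i$th. Set $v_i=R_iu/\|R_iu\|$. Its residual vanishes outside $S_i$ and has norm at most $\|u\|$. After $k$ steps, Lemma~\ref{complete} applies with $S=\bigcup_iS_i$ and $\|U\|_F\le\sqrt{t_r}\,\delta$.
\end{proof}

Let $\pi^H(n,q,k)$ denote the price when $K$ is Hermitian, $\Lambda$ is real, and only Hermitian perturbations are admitted in both $\rho$ and $\rho_J$.

\begin{corollary}
Let $1\le q<n$. Then $\pi^H(n,q,k)$ is finite if and only if $q\ge2k$. In that case
\[
\frac nq\le\pi^H(n,q,k)\le C_k\,\frac nq ,
\]
where $C_k=k^{O(k^2)}$ for $k\ge2$, and $C_1$ is an absolute constant. If $q\ge4k^2$, then $\pi_F^H\le6\sqrt k\,n/q$ and $\pi_2^H\le6k\,n/q$.
\end{corollary}

\begin{proof}
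The matrices and the unrestricted perturbations in Lemma~\ref{decouple} are real symmetric. So Corollary~\ref{lower}(a),(b) also holds for $\pi^H$. The bound in (b) equals $1+2(n-q)/(q-2k+2)\ge n/q$.

Suppose that $\Delta$ is Hermitian and $K+\Delta\in\M$. Match the eigenvalues of $K$ and $K+\Delta$ in increasing order. By the Hoffman--Wielandt and Weyl inequalities \cite{hj}, the partners $\mu_i$ of the $\lambda_i$ satisfy $\delta\le\|\Delta\|_F$ and $\delta\le\sqrt k\,\|\Delta\|_2$. For $q\ge2k$, use Theorem~\ref{hermthm}(a) with $s=\lfloor q/2\rfloor$, for which $t_s\le3kn/q$. For $q\ge4k^2$, use Theorem~\ref{hermthm}(b) with $r=\lfloor q/(2k)\rfloor$ and $s=\lceil q/2\rceil$. Then $kr+s\le q$, $t_r\le4kn/q$ and $t_s\le4n/q$.
\end{proof}

We do not know whether $C_k$ can be taken polynomial in $k$ down to $q=2k$.

\section{Applications and an example}\label{appl}

\emph{Wilkinson's problem.} Let $w$ be the Frobenius distance from $K\in\mathbb C^{d\times d}$, $d\ge2$, to the matrices with a multiple eigenvalue. Apply Theorem~\ref{rect} with $k=r=s=2$ to a nearest such matrix. It shows that a multiple eigenvalue can be created by changing only the four entries of some $2\times2$ submatrix, at a cost of at most $(d-1)w$.

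\emph{Dynamic systems.} Suppose that $K+B\Delta C\in\M$, where the gain $\Delta\in\F^{a\times b}$ connects $b\ge k$ outputs to $a\ge k$ inputs. In (\ref{step}), replace $V$ by an orthonormal basis of a $k$-dimensional subspace of $\F^b$ that contains the range of $CV$, and use blocks of order one. Then $\Delta_1CV=\Delta CV$, and the rest of the proof is unchanged. Hence the same $k$ poles can be placed with only $k$ inputs and $k$ outputs, by a gain of Frobenius norm at most
\[
\sqrt{(a-k+1)(b-k+1)}\;\|\Delta\|_F .
\]
In particular, a perturbation of a preassigned block of order $m\ge k$, as in \cite{ek}, can be confined to a $k\times k$ submatrix of that block at the expense of a factor $m-k+1$. The Jordan form of $\Gamma$ can also be kept: a matrix is similar to its transpose, so the second invariant subspace can be chosen with restriction similar to $\Gamma$. Thus a Jordan chain of length $k$ at zero, which a Bogdanov--Takens point requires, survives the construction.

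\emph{Spectral clustering.} The application proposed in \cite{ek} asks for a matrix near a graph Laplacian that has zero as an eigenvalue of multiplicity at least $k$. When all $\lambda_i$ equal $\lambda$, Lemma~\ref{key} is not needed. As before, we may assume that $R=(K-\lambda I)^{-1}$ exists. Put $D=\diag(\mu_i-\lambda)$, and define $U_0$ as in the proof of Theorem~\ref{hermthm}(a), but with $W=D^2$. The matrix $Y=RU_0$ satisfies $X^*Y=D^{-1}$, so $Y^*Y\succeq D^{-2}$. For $V=Y(Y^*Y)^{-1/2}$ the residual is $U=U_0(Y^*Y)^{-1/2}$, and
\[
\|U\|_F^2\le\tr(D^2Q_S^{-1})\le t_s\delta^2 .
\]
Now let $K$ be a Laplacian on $n\ge2k$ vertices with smallest eigenvalues $\mu_1,\dots,\mu_k$. By Lemma~\ref{complete} with $s=k$, a symmetric change among at most $2k$ vertices produces nullity at least $k$, and its Frobenius norm is at most $\sqrt2\,(n-k+1)(\sum_i\mu_i^2)^{1/2}$. The resulting matrix need not be a Laplacian.

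\emph{An example.} Take blocks of order one, $\Lambda=(0)$ and
\[
K=R_{3,2}^{-1}=\frac12\begin{bmatrix}-1&1&1\\1&-1&1\\1&1&-1\end{bmatrix}.
\]
An optimal unrestricted perturbation is $\Delta=-\frac16\one\one^\top$, so $\rho=\frac12$. The vector $\one$ is both a right and a left null vector of $K+\Delta$. Since $K^{-1}$ has zero diagonal, no change in a single diagonal entry makes $K$ singular.

Step (\ref{step}) with $S=\{1\}$ gives $\Delta_1=-\frac12\one e_1^\top$, and the left null vector of $K+\Delta_1$ is now $(0,1,1)$. The second step with $T=\{2\}$ gives $\Delta_*=-e_2e_1^\top$, and
\[
K+\Delta_*=\frac12\begin{bmatrix}-1&1&1\\-1&-1&1\\1&1&-1\end{bmatrix}
\]
is singular. The change lies in the leading $2\times2$ submatrix and has norm $2\rho$, in agreement with $\pi(3,2,1)=2$. It is essential to recompute the left null vector. Using $\one$ again would give $-\frac32e_2e_1^\top$, which leaves the matrix nonsingular.

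\end{document}
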